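\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\dd}{\mathsf{d}}

\begin{document}
\title{Max-flow min-cut theorems for selfish routing with supply and demand constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When queues spill back, selfish drivers may leave most of the capacity of a road network unused. We determine how large this loss can be on arbitrary networks with one origin and one destination, under any junction rule that holds traffic only for lack of supply. Suppose that every road can store a delay $\sigma>0$ before blocking its entrance, and that some maximum flow has average detour $D$. Then every Wardrop equilibrium transfers the whole demand or at least a fraction $1-D/\sigma$ of the min-cut capacity, and this fraction is best possible. Consequently, fixed demand-independent tolls remove the loss in every equilibrium. For generic data, an equilibrium without spillback also excludes all others. We then treat gridlock-free dynamic equilibria with spillback. If all detours are at most $\overline D$, their long-run relative loss under saturating constant demand is $O((\overline D/\sigma)^{1/2})$, up to a logarithmic factor. With the tolls, the cumulative loss is bounded by a constant for every demand profile.
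\end{abstract}

\begin{IEEEkeywords}
Transportation Networks, Game Theory, Cell Transmission Model, Spillback, Flows over Time.
\end{IEEEkeywords}

\section{Introduction}

A planner who controls all routes can push the min-cut capacity through a road network. Drivers who choose their own routes need not achieve it. They accept a detour only when the direct road is sufficiently delayed, and a road of finite length may fill up before that happens. Its queue then reaches the junction upstream and stops traffic that could have gone elsewhere.

Toso, Frasca and Kibangou \cite{toso} formalized this effect in a routing game built on the supply and demand functions of the cell transmission model. On parallel networks they found all Wardrop equilibria and identified those that are \emph{partially transferring}, meaning that part of a feasible demand is left at the origin. They showed by an example that the effect persists on other topologies, and they left general networks and dynamics as open directions.

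On a general network, spillback can cross many junctions, and at each of them the outcome depends on a priority rule. One might expect the losses to compound with the size of the network. We show that, with a single origin-destination (OD) pair, they do not. The stationary loss is controlled by the ratio of two times: the detour needed to use the full capacity, and the delay that a road can store.

\subsection{Contribution}
All theorems concern one OD pair, on a network of arbitrary topology with min-cut capacity $C$ and demand $\Phi$. Junctions are only required not to hold traffic without cause.

First, suppose that every road can store a delay $\sigma>0$ and that some maximum flow has average detour $D$. We prove that every Wardrop equilibrium transfers at least
\[
\min\{\Phi,\ (1-D/\sigma)\,C\}
\]
(Theorem~\ref{thm:static}). The factor is best possible, even for the best equilibrium of a series-parallel network (Proposition~\ref{prop:tight}). It follows that one fixed toll vector makes every equilibrium transfer $\min\{\Phi,C\}$, for all $\Phi$ (Corollary~\ref{cor:tolls}).

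Second, for generic data and with no assumption on storage, we prove that spillback cannot sustain itself. If one equilibrium is free of spillback, then all equilibria have the same flows, and these solve a linear program (Theorem~\ref{thm:unique}).

Third, we consider gridlock-free dynamic equilibria in which junctions are blocked only by roads storing a delay of at least $\sigma$. If every route has detour at most $\overline D$, a constant demand $\Phi\ge C$ is served at a long-run rate of at least
\[
\Bigl(1-\sqrt{2(\overline D/\sigma)(1+\ln(Z/C))}\Bigr)C,
\]
where $Z$ is the sum of the road capacities (Theorem~\ref{thm:dyn}). With the tolls above, the network delivers $\min\{\Phi(t),C\}$ up to a bounded cumulative error, for any time-varying demand (Theorem~\ref{thm:dyntoll}).

These are guarantees for all equilibria. We do not address the existence of equilibria on general networks.

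\subsection{Related work}\label{sec:related}
The loss of capacity caused by route choice at a diverge with a short queue was described by Daganzo \cite{dag98}. With unlimited storage, stationary equilibria are minimum cost flows and delays are dual variables \cite{ndp}. Static models with spillback appear in \cite{shv,br}. In particular, Smith, Huang and Viti \cite{shv} use prices to obtain \emph{an} equilibrium for a given feasible demand, whereas Corollary~\ref{cor:tolls} controls every equilibrium at every demand. Demand-independent tolls for classical routing games are studied in \cite{cks}, and on acyclic networks our tolls are a limiting case of that idea. Throughput-optimal local routing, without supply constraints, is treated in \cite{como}.

Dynamic equilibria with unlimited queues were structured by Koch and Skutella \cite{ks}, who also noted their optimality when all routes are equally long. For constant inflow up to the min-cut capacity, Cominetti, Correa and Olver \cite{cco} proved that queues stay bounded. Tolls were added in \cite{rsv}, and Graf, Ritter and Vargas Koch \cite{grv} proved boundedness with tolls for inflows strictly below that capacity. None of these works has spillback. Sering and Vargas Koch \cite{svk} introduced it and proved existence of equilibria. Israel and Sering \cite{is} showed that the price of anarchy is then unbounded, and gave upper bounds that depend on the smallest spillback factor. We know of no earlier guarantee that approaches the min-cut capacity on general networks with spillback.

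The proof of Theorem~\ref{thm:dyn} starts from the potential of \cite{cco} and from a logarithmic estimate of the kind used in \cite{bfa,grv}. Our addition is a weight that confines the potential to the part of the network that spillback cannot reach. The main error term created by this weight turns out to have a favorable sign.

\subsection{Paper organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:game} analyzes the stationary game, and Section~\ref{sec:dyn} the dynamic one. Section~\ref{sec:end} lists what remains open.

\section{Network modeling}\label{sec:model}
The network is a finite directed multigraph whose arcs are called \emph{roads}. No road enters the origin $o$, none leaves the destination $\dd$, and every node lies on a \emph{route}, that is, a simple path from $o$ to $\dd$. The exogenous flow is $\Phi>0$.

\subsection{Characterization of the roads}
A road is a chain of links $l=1,\dots,n$, like a route in \cite{toso}. Link $l$ has length $L_l$, free-flow speed $v_l$, capacity $\overline f_l$ and jam density $\overline x_l>\overline f_l/v_l$. At density $x_l\in[0,\overline x_l]$ its supply and demand are
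\[
s_l=\min\{\overline f_l,w_l(\overline x_l-x_l)\},\qquad d_l=\min\{v_lx_l,\overline f_l\},
\]
where $1/v_l+1/w_l=\overline x_l/\overline f_l$. We keep the following convention from \cite{toso}.

\begin{assum}\label{ass:one}
Each road has a unique link $l^*$ of minimum capacity.
\end{assum}

The \emph{capacity}, \emph{free-flow time} and \emph{storable delay} of road $e$ are
\[
z_e=\overline f_{l^*},\quad \tau_e=\sum_l\frac{L_l}{v_l},\quad
\sigma_e=\sum_{l<l^*}L_l\overline x_l\Bigl(\frac1{z_e}-\frac1{\overline f_l}\Bigr).
\]
In the notation of \cite{toso}, $\sigma_e=\tau^S-\tau^F$. It is positive unless the road begins with its bottleneck. We put $\sigma=\min_e\sigma_e$.

A \emph{state} of road $e$ consists of densities and a flow $f_e\ge0$ such that
\[
f_e\le s_1,\quad f_e=\min\{d_l,s_{l+1}\}\ \ (l<n),\quad f_e\le d_n .
\]
The road is \emph{blocking} if $f_e=s_1$, and \emph{held} if $f_e<d_n$. For $f_e>0$ its \emph{delay} is $q_e=\sum_lL_lx_l/f_e-\tau_e$. For $f_e=0$ we set $q_e=0$ if the road is empty and $q_e=\infty$ otherwise.

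\begin{lem}\label{lem:road}
Every state has $f_e\le z_e$ and $q_e\ge0$. Moreover:
\begin{enumerate}
\item[(a)] A blocking state has $q_e\ge\sigma_e$.
\item[(b)] The pairs $(f_e,q_e)$ of the states that are not held are exactly those in $[0,z_e]\times[0,\sigma_e]$ with $q_e(z_e-f_e)=0$. Such a state is blocking if and only if $(f_e,q_e)=(z_e,\sigma_e)$.
\item[(c)] If a state with flow $g_e$ and delay $q_e^*$ is neither held nor blocking, then every blocking state with $f_e\le g_e$ has $q_e>q_e^*$.
\end{enumerate}
\end{lem}
\begin{proof}
On every link $f_e\le\min\{s_l,d_l\}$. Hence $f_e\le z_e$ and $f_e/v_l\le x_l\le\overline x_l-f_e/w_l$, which gives $q_e\ge0$.

(a) If $l<l^*$ and $s_l=f_e$, then $x_l=\overline x_l-f_e/w_l$ and $d_l=\overline f_l>f_e$, so $s_{l+1}=f_e$. Thus every link before $l^*$ contributes the delay $L_l\overline x_l(1/f_e-1/\overline f_l)$, and $f_e\le z_e$. If $f_e=0$, the first link is jammed and $q_e=\infty$.

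(b) If $d_l=f_e<\overline f_l$, then $x_l=f_e/v_l$ and $s_l>f_e$, so $d_{l-1}=f_e$. Start from $l=n$. If $f_e<z_e$, all links are in free flow and $s_1>f_e$. If $f_e=z_e$, the links $l\ge l^*$ have no delay, and the upper bound on $x_l$ gives $q_e\le\sigma_e$. Equality forces $s_1=f_e$, and the converse follows from (a). All intermediate delays are obtained by filling links $l^*-1,\dots,1$ one after another.

(c) If $l^*>1$, then $q_e^*<\sigma_e\le q_e$ by (a) and (b). If $l^*=1$, then $q_e^*=0$ and $f_e\le g_e<\overline f_1$. In this case $s_1=f_e$ makes link $1$ congested, so $q_e>0$.
\end{proof}

\subsection{Traffic assignments}
At each node $i\ne\dd$, a routing vector distributes traffic among the outgoing roads. Only its support matters here, and we call the roads in the support \emph{chosen}. A node is \emph{blocked} if a chosen road leaving it is blocking. The destination is never blocked.

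\begin{defi}\label{def:ta}
A \emph{traffic assignment} consists of a state for each road, a nonempty set of chosen roads at each node $i\neq\dd$, and a \emph{transferred flow} $\varphi\le\Phi$, such that:
\begin{enumerate}
\item[(i)] $f$ is a sum of route flows of total value $\varphi$, and only chosen roads carry flow;
\item[(ii)] a road is held only if its head is blocked, and $\varphi<\Phi$ only if $o$ is blocked.
\end{enumerate}
\end{defi}

Condition (ii) is all that we ask of junctions. It allows arbitrary merge priorities, and diverges with or without the first-in-first-out (FIFO) property. It is met by the origin rule of \cite{toso} and by the junction rules of \cite{dag95,coogan}.

\subsection{Costs and detours}
Road $e$ may carry a fixed toll $\kappa_e\ge0$, measured in time units. The untolled game is the case $\kappa=0$. The free-flow cost of $e$ is $c_e=\tau_e+\kappa_e$, and $T_i$ is the least free-flow cost from $i$ to $\dd$. For $e=(i,j)$ put
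\[
r_e=c_e+T_j-T_i\ge0 .
\]
The \emph{detour} of a route is the sum of the $r_e$ along it, that is, its free-flow cost minus $T_o$.

An $o$--$\dd$ flow $g$, of value $|g|$, is \emph{feasible} if $0\le g\le z$. The largest feasible value is the min-cut capacity $C$. The least average detour of a maximum flow is
\[
D=\min\Bigl\{\tfrac1C\textstyle\sum_er_eg_e:\ g\text{ feasible},\ |g|=C\Bigr\}.
\]

\section{Non-atomic routing game}\label{sec:game}
Given a traffic assignment, let $\pi_i\in[0,\infty]$ be the least cost from $i$ to $\dd$ when road $e$ costs $c_e+q_e$.

\begin{defi}
A traffic assignment is a \emph{Wardrop equilibrium (WE)} if $\pi_i=c_e+q_e+\pi_j$ for every chosen road $e=(i,j)$.
\end{defi}

\subsection{Transferred flow}
For $\theta>0$, consider the linear program
\begin{equation}\label{eq:lp}
\max\Bigl\{\theta|g|-\textstyle\sum_er_eg_e:\ g\text{ feasible}\Bigr\},
\end{equation}
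familiar from Ford and Fulkerson \cite{ff}. Let $C(\theta)$ be the largest value $|g|$ of a maximizer.

\begin{thm}[Stationary throughput]\label{thm:static}
Let $\sigma>0$. Every WE satisfies $\varphi\ge\min\{\Phi,C(\theta)\}$ for all $\theta\in(0,\sigma)$. In particular,
\begin{equation}\label{eq:main}
\varphi\ \ge\ \min\bigl\{\Phi,\ (1-D/\sigma)\,C\bigr\}.
\end{equation}
\end{thm}
\begin{proof}
Let $g$ be a maximizer of \eqref{eq:lp} with $|g|=C(\theta)$. The dual program minimizes $\sum_{e=(i,j)}z_e(p_i-p_j-r_e)^+$ subject to $p_o=\theta$ and $p_\dd=0$. Since $r\ge0$, truncating $p$ to $[0,\theta]$ does not increase this sum. So there is an optimal $p$ with values in $[0,\theta]$. By complementary slackness,
\begin{equation}\label{eq:cs}
\begin{aligned}
g_e>0&\ \Rightarrow\ p_i-p_j\ge r_e,\\
g_e<z_e&\ \Rightarrow\ p_i-p_j\le r_e .
\end{aligned}
\end{equation}
Take a WE and put $h_i=\pi_i-T_i\ge0$. Then $h_i\le r_e+q_e+h_j$ for every road $e=(i,j)$, with equality if $e$ is chosen. Define
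\[
M=\{i:\ h_i\le p_i\},
\]
which contains $\dd$. By Lemma~\ref{lem:road}(a), a blocked node has $h_i\ge\sigma>\theta$. Hence no node of $M$ is blocked. If $o\in M$, then $\varphi=\Phi$ and we are done. Suppose that $o\notin M$.

Let $e=(i,j)$ enter $M$, with $g_e>0$. Then
\[
r_e+q_e\ge h_i-h_j>p_i-p_j\ge r_e ,
\]
so $q_e>0$. The road is not held, because $j$ is not blocked. Lemma~\ref{lem:road}(b) gives $f_e=z_e\ge g_e$.

Let $e=(i,j)$ leave $M$, with $f_e>0$. It is chosen, so $r_e\le h_i-h_j<p_i-p_j$. By \eqref{eq:cs}, $g_e=z_e\ge f_e$.

The net flow into $M$ is therefore at least as large for $f$ as for $g$, that is, $\varphi\ge C(\theta)$. Finally, comparing $g$ in \eqref{eq:lp} with a maximum flow of average detour $D$ gives $\theta C(\theta)\ge(\theta-D)C$. Letting $\theta\uparrow\sigma$ proves \eqref{eq:main}.
\end{proof}

For instance, suppose that the capacity can be used with an average detour of two minutes and that each road stores ten minutes of delay. Then every demand up to $0.8\,C$ is fully transferred, however large the network is. The next result shows that nothing more can be guaranteed.

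\begin{prop}[Sharpness]\label{prop:tight}
For all $\rho\in(0,1]$ and $\zeta>0$ there is an untolled series-parallel network, with $D\le\rho\sigma$ and $\Phi=C$, which has a WE and in which every WE satisfies $\varphi\le(1-\rho+\zeta)C$.
\end{prop}
\begin{proof}
Choose integers $0<m<n$ with $\rho-\zeta/2<m/n<\rho$, and let $\Delta=\rho/m>1/n$. Join $o$ to $\dd$ by $n$ stages in series. Each stage consists of two parallel roads: a main road with $(z,\tau)=(n-m,1)$ and a bypass with $(z,\tau)=(m,1+\Delta)$. Add a direct road from $o$ to $\dd$ with $(z,\tau)=(\varepsilon,n)$. Give every road $\sigma_e=1$, which can be arranged with two links per road. Then $C=n+\varepsilon$ and $D=nm\Delta/C\le\rho$.

The direct road is never held, so $\pi_o\le n+1$ in every WE. If the stages carried more than $n-m$, every bypass would be chosen. This would give $\pi_o\ge n(1+\Delta)>n+1$. Hence $\varphi\le n-m+\varepsilon$, which is at most $(1-\rho+\zeta)C$ for small $\varepsilon$.

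To obtain a WE, saturate the main roads with delay $1/n$ each and the direct road with delay $1$. Leave the bypasses empty and unchosen. No road is held, and the direct road blocks $o$.
\end{proof}

\begin{rem}
On a parallel network whose routes have equal storable delays, $\lim_{\theta\uparrow\sigma}C(\theta)$ is the total capacity of the routes with detour below $\sigma$. Apart from ties, the first bound of Theorem~\ref{thm:static} then reproduces the transferred flow found in \cite{toso}.
\end{rem}

\subsection{Tolls}
Call a toll vector \emph{equalizing} if it makes $D=0$.

\begin{corol}\label{cor:tolls}
Every network has equalizing tolls, which do not depend on $\Phi$. On an acyclic network they can be computed from the free-flow times alone. If $\sigma>0$, every WE under equalizing tolls has $\varphi=\min\{\Phi,C\}$.
\end{corol}
\begin{proof}
Let $g$ minimize $\sum_e\tau_eg_e$ among maximum flows. Its dual potentials $p$ satisfy $p_i-p_j\ge\tau_e$ whenever $g_e>0$. Put $\kappa_e=(p_i-p_j-\tau_e)^+$. Then $c_e\ge p_i-p_j$ on all roads, with equality on the support of $g$. So $g$ uses only cheapest routes, and $D=0$. On an acyclic network one can instead take for $p_i$ the longest free-flow time from $i$ to $\dd$, which makes all routes equally costly. The last claim follows from \eqref{eq:main}.
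\end{proof}

Errors in the tolls have a limited effect, since \eqref{eq:main} applies to whatever value of $D$ they produce.

\subsection{Uniqueness}
A congested state could conceivably persist at a demand that the network can serve without spillback, with each queue diverting drivers toward the cause of another. We now exclude this for generic data. No lower bound on $\sigma$ is needed.

\begin{assum}\label{ass:gen}
Over nonempty sets of roads, no sum $\sum\pm z_e$ equals $0$ or $\Phi$, and no sum $\sum\pm c_e$ equals $0$.
\end{assum}

\begin{thm}[Uniqueness]\label{thm:unique}
Let Assumption~\ref{ass:gen} hold, and suppose that some WE has no blocking road. Then every WE has $\varphi=\Phi$, the same road flows, and the same delays on used roads. These flows minimize $\sum_ec_eg_e$ among feasible flows of value $\Phi$.
\end{thm}
\begin{proof}
Write $g,q^*,p$ for the flows, delays and least costs of the WE without blocking. None of its roads is held, so $|g|=\Phi$, and $q_e^*>0$ implies $g_e=z_e$. Also $p_i-p_j\le c_e+q_e^*$, with equality if $g_e>0$. These are the optimality conditions of the stated linear program.

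Let $f,q,\pi$ belong to any WE, to which the words chosen, held, blocking and blocked refer from now on. Let $M$ be the set of nodes minimizing $\pi_i-p_i$. For $e=(i,j)$ we have two facts. If $j\in M$ and $g_e>0$, then
\begin{equation}\label{eq:f1}
q_e\ge q_e^*,\quad\text{strictly if }i\notin M .
\end{equation}
If $i\in M$ and $e$ is chosen, then
\begin{equation}\label{eq:f2}
c_e+q_e=\pi_i-\pi_j\le p_i-p_j\le c_e+q_e^*,
\end{equation}
where the first inequality is strict if $j\notin M$.

\emph{Step 1: a set without blocked nodes.} Let $F$ consist of the roads with both ends in $M$ and $p_i-p_j=c_e$. By Assumption~\ref{ass:gen}, $F$ is a forest when directions are ignored. Let $F_0$ consist of the chosen blocking roads with tail in $M$. For $e\in F_0$, \eqref{eq:f2} gives $q_e\le q_e^*$, so $f_e>g_e$ by Lemma~\ref{lem:road}(c). Hence $q_e^*=0$, equality holds throughout \eqref{eq:f2}, and $e\in F$.

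The roads of $F_0$ thus form an oriented forest on the components of $(M,F\setminus F_0)$. Choose a component $K$ that no road of $F_0$ leaves. No node of $K$ is blocked.

\emph{Step 2: the boundary of $K$.} Let $e=(i,j)$ enter $K$. If $e\in F_0$, then $f_e>g_e$. Otherwise $e\notin F$. If in addition $g_e>0$, then $i\notin M$ or $q_e^*>0$, so $q_e>0$ by \eqref{eq:f1}. Since $e$ is not held, $f_e=z_e$.

Let $e$ leave $K$, so that $e\notin F$. If $e$ is chosen, \eqref{eq:f2} gives $p_i-p_j>c_e$, whence $q_e^*>0$ and $g_e=z_e$. If it is not chosen, $f_e=0$.

So $f\ge g$ on entering roads and $f\le g$ on leaving roads, strictly wherever $0<g_e<z_e$. The net flow of $f-g$ into $K$ equals
\[
(\varphi-\Phi)(\mathbf 1_{\dd\in K}-\mathbf 1_{o\in K}).
\]
This is nonpositive, because $o\in K$ implies $\varphi=\Phi$. Hence every road crossing the boundary of $K$ has $g_e\in\{0,z_e\}$. The net flow of $g$ into $K$ is $0$ or $\pm\Phi$, so Assumption~\ref{ass:gen} forces $g_e=0$ on all these roads. In particular, no chosen road leaves $K$.

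\emph{Step 3: conclusion.} Chosen roads strictly decrease $\pi$, which is finite on $K$. Following them from a node of $K$ leads to $\dd$, so $\dd\in K$. Since $g$ does not cross the boundary, $K$ contains its support, including $o$. Therefore $\varphi=\Phi$, the support of $f$ lies in $K$ too, and $\pi=p$ on $K$.

If $f_e>g_e$, then $q_e^*=0$ and \eqref{eq:f2} gives $e\in F$. If $f_e<g_e$, then $q_e=0$ because $e$ is not held, so $q_e^*=0$ by \eqref{eq:f1} and again $e\in F$. Thus $f-g$ is a circulation supported on a forest, and it vanishes. On used roads, $q_e=p_i-p_j-c_e=q_e^*$.
\end{proof}

The hypothesis can be checked by linear programming. By Lemma~\ref{lem:road}(b), it holds exactly when the minimum cost flow problem has optimal capacity multipliers with $q_e^*<\sigma_e$ on every saturated road. In this regime, Theorem~\ref{thm:unique} provides the optimization formulation asked for in \cite{toso}.

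The restriction to one OD pair cannot simply be dropped.

\begin{ex}[Two OD pairs]\label{ex:two}
Take the roads $oi$, $ij$, $j\dd_1$, $jk$, $ok$, $k\dd_2$ and $\dd_2\dd_1$, all with unit free-flow time and positive storable delay. Road $k\dd_2$ has capacity $\varepsilon<1$, and the others have capacity $2$. A demand $1$ travels from $o$ to $\dd_1$, and a demand $3\varepsilon/4$ from $i$ to $\dd_2$. The paths $o,i,j,\dd_1$ and $i,j,k,\dd_2$ carry both demands with no queue and no detour.

Now let $k\dd_2$ be saturated and blocking, and let the merge at $k$ share its supply equally. Let $ij$, $jk$ and $ok$ carry $\varepsilon/2$ each, with all their links congested. If the jam densities on $ij$ are large enough, that road alone takes longer than the path $o,k,\dd_2,\dd_1$. The first stream then prefers this path, and the second has no alternative to $i,j,k,\dd_2$. This is again an equilibrium, but it transfers only $\varepsilon$ in total.
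\end{ex}

\section{Beyond stationary flows}\label{sec:dyn}
We now let the demand $\Phi(t)$ and the queues vary in time. Drivers anticipate the delays that they will meet.

\subsection{Dynamic traffic assignments}
Road $e$ is described by cumulative inflow and outflow counts $A_e$ and $B_e$. They are nondecreasing and Lipschitz, vanish for $t\le0$, and satisfy $B_e(t+\tau_e)\le A_e(t)$. The road \emph{has a queue} at time $t$ if $B_e(t)<A_e(t-\tau_e)$. Roads are FIFO, so a driver entering at time $t$ leaves at time
\[
\Lambda_e(t)=\min\{s\ge t+\tau_e:\ B_e(s)\ge A_e(t)\},
\]
with delay $q_e(t)=\Lambda_e(t)-t-\tau_e$. Fix $\sigma>0$. Node $i$ is \emph{blocked} at time $t$ if some road $e$ leaving it has $A_e'(t)>0$ and $q_e(t)\ge\sigma$.

\begin{defi}\label{def:dta}
The counts form a \emph{dynamic assignment} if there are constants $X,\varepsilon>0$ such that, at almost every time:
\begin{enumerate}
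\item[(i)] flow is conserved at all nodes other than $o$ and $\dd$, the origin emits at a rate $\varphi(t)\le\Phi(t)$, and $B_e'\le z_e$;
\item[(ii)] $B_e'=z_e$ if $e$ has a queue and its head is not blocked, and $\varphi(t)=\Phi(t)$ if $o$ is not blocked;
\item[(iii)] the network contains at most $X$ vehicles, and $B_e'\ge\varepsilon$ if $e$ has a queue.
\end{enumerate}
\end{defi}

Condition (ii) is the counterpart of Definition~\ref{def:ta}(ii) combined with Lemma~\ref{lem:road}(a). Condition (iii) expresses finite storage and absence of gridlock. It implies $q_e\le X/\varepsilon$ and makes the nondecreasing maps $\Lambda_e$ Lipschitz.

\begin{rem}
The spillback model of \cite{svk} satisfies these conditions when transit times are positive, inflow capacities never bind, and the only unlimited storage is a single source arc, whose head we take as $o$. Indeed, a full road holding $N_e$ vehicles has delay at least $N_e/z_e-\tau_e$, and $\sigma$ is the least of these numbers. The constant $\varepsilon$ is provided by \cite[Lemma 2]{svk}. Untolled equilibria are known to exist in that model.
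\end{rem}

\subsection{Equilibria without tolls}
Let $\kappa=0$, and let $\ell_i(\theta)$ be the earliest arrival time at node $i$ for a departure from $o$ at time $\theta\geq 0$. These labels are nondecreasing and Lipschitz. They satisfy $\ell_o(\theta)=\theta$ and $\ell_j\le\Lambda_e(\ell_i)$ for $e=(i,j)$. The requirement that drivers use only fastest paths has the standard equivalent form \cite{ks,svk}
\begin{equation}\label{eq:nash}
A_e(\ell_i(\theta))=B_e(\ell_j(\theta))\quad\text{for all }\theta\text{ and }e=(i,j),
\end{equation}
which we take as the definition of a \emph{dynamic equilibrium}. Put $Z=\sum_ez_e$.

\begin{thm}[Dynamic throughput]\label{thm:dyn}
Suppose that every route has detour at most $\overline D$, where $\overline D>0$. Fix $\Phi>0$, let $\gamma=\min\{\Phi,C\}$, and assume that
\[
\eta:=\sqrt{2(\overline D/\sigma)\bigl(1+\ln(Z/\gamma)\bigr)}<1 .
\]
If $\Phi(t)=\Phi$ on $[t_0,t_1]$, then every dynamic equilibrium satisfies
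\[
\int_{t_0}^{t_1}\varphi(t)\,dt\ \ge\ (1-\eta)\,\gamma\,(t_1-t_0)-K_0 .
\]
The constant $K_0$ depends only on the network and on $\sigma,\overline D,\Phi,X,\varepsilon$. It does not depend on the interval or on the earlier demand.
\end{thm}

We first record the local structure of an equilibrium. For $e=(i,j)$, let $y_e$ be the derivative in $\theta$ of either side of \eqref{eq:nash}, and put
\[
\lambda_i=\ell_i',\quad u_e=\ell_j-\ell_i-\tau_e,\quad h_i=\ell_\dd-\ell_i-T_i .
\]
Then $h_\dd=0$, $h_i'=\lambda_\dd-\lambda_i$ and $h_i=h_j+r_e+u_e$.

\begin{lem}\label{lem:thin}
For almost every $\theta$:
\begin{enumerate}
\item[(a)] $y_e\le z_e\lambda_j$. If $y_e>0$, then $\lambda_i,\lambda_j>0$ and $u_e\ge0$. If $u_e=0$, then $\lambda_i=\lambda_j$.
\item[(b)] $y$ is a sum of route flows of total value $\varphi(\theta)$.
\item[(c)] If $u_e>0$ and $h_j<\sigma$, then $y_e=z_e\lambda_j$. If $h_o<\sigma$, then $\varphi(\theta)=\Phi(\theta)$.
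\end{enumerate}
\end{lem}
\begin{proof}
The preimage of a null set under $\ell_j$ meets $\{\lambda_j>0\}$ in a null set. So, where $\lambda_j>0$, we may use the chain rule and Definition~\ref{def:dta} at time $\ell_j(\theta)$. Where $\lambda_j=0$, all roads incident to $j$ have $y_e=0$, since the counts are Lipschitz.

(a) We have $y_e=A_e'(\ell_i)\lambda_i=B_e'(\ell_j)\lambda_j$. If $u_e<0$, then $B_e(\ell_j)=A_e(\ell_i)\ge B_e(\ell_i+\tau_e)$. So $B_e$ is constant on $[\ell_j,\ell_i+\tau_e]$, and $y_e=0$. Finally, $u_e'=0$ almost everywhere on $\{u_e=0\}$.

(b) Differentiate the conservation law of node $i$ at time $\ell_i(\theta)$. By (a), $\ell$ strictly increases along the support of $y$, which is therefore acyclic.

(c) Let $\lambda_j>0$, and suppose that $j$ is blocked at time $\ell_j$ by a road $e'=(j,k)$. Then $y_{e'}>0$, so $u_{e'}\ge0$. Together with \eqref{eq:nash}, this gives $\ell_k\ge\Lambda_{e'}(\ell_j)$, and hence $u_{e'}\ge\sigma$. Following the support of $y$ from $k$ to $\dd$ shows that $h_k\ge0$. Thus $h_j\ge\sigma$. Applied to $j=o$, this proves the second claim.

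For the first claim we may assume $\lambda_j>0$, and we have just seen that $j$ is then not blocked. Since $\ell_j\le\Lambda_e(\ell_i)$, road $e$ has a queue throughout $[\ell_i+\tau_e,\ell_j)$. The times with a queue form an open set, whose components have countably many endpoints. So, for almost every such $\theta$, there is also a queue at time $\ell_j$, and $B_e'(\ell_j)=z_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Put $\rho=\overline D/\sigma$ and $L=\ln(Z/\gamma)\ge0$, and note that $\rho<1$. Define
\[
\omega(h)=\min\{1,(1-h/\sigma)^+\},\qquad\Omega(h)=\int_h^\infty\omega(s)\,ds .
\]
The weight $\omega$ vanishes at the levels where spillback can occur. Consider the potential
\[
\Psi=\Phi\,\Omega(h_o)+\sum_{e=(i,j)}z_e\bigl[\Omega(h_j+r_e)-\Omega(h_i)\bigr]^+ .
\]
It is nonnegative and Lipschitz, and it is bounded because delays are bounded. We will prove that, for almost every $\theta\in[t_0,t_1]$,
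\begin{equation}\label{eq:goal}
\Psi'\le(\eta+\rho L)\bigl(\varphi-(1-\eta)\gamma\lambda_\dd\bigr).
\end{equation}
The integral of $\lambda_\dd$ over $[t_0,t_1]$ differs from $t_1-t_0$ by a bounded amount. Hence integrating \eqref{eq:goal} gives the theorem.

\emph{Step 1: the derivative.} Write $\omega_i=\omega(h_i)$ and $\omega_e=\omega(h_j+r_e)$ for $e=(i,j)$. Then
\begin{equation}\label{eq:lip}
0\le\omega_j-\omega_e\le r_e/\sigma .
\end{equation}
Add a virtual road $e_0$ entering $o$, with capacity $\Phi$, flow $y_{e_0}=\varphi$ and $r_{e_0}=0$. Its tail has weight $0$, and any product containing that weight is read as zero. Let $Q$ consist of $e_0$ and the roads with $u_e>0$. For $e\in Q$ put
\[
\mu_e=z_e(\omega_e-\omega_i)\ge0 .
\]
The terms of $\Psi$ outside $Q$ vanish, so they have zero derivative almost everywhere. A term in $Q$ has derivative $z_e[\omega_i(\lambda_\dd-\lambda_i)-\omega_e(\lambda_\dd-\lambda_j)]$. Rearranging,
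\begin{equation}\label{eq:der}
\Psi'=\sum_{e\in Q}z_e\omega_i(\lambda_j-\lambda_i)+\sum_{e\in Q}\mu_e(\lambda_j-\lambda_\dd).
\end{equation}
If $e\in Q$ and $\omega_e>0$, then $h_j<\sigma$, so $y_e=z_e\lambda_j$ by Lemma~\ref{lem:thin}(c). If $e\in Q$ and $\omega_e=0$, then $\omega_i=0$. In both cases,
\begin{equation}\label{eq:sat}
z_e\omega_i\lambda_j=\omega_iy_e,\qquad\mu_e\lambda_j=(\omega_e-\omega_i)y_e .
\end{equation}
If $\lambda_\dd=0$, then $y=0$ by Lemma~\ref{lem:thin}(a),(b). In that case \eqref{eq:der} and \eqref{eq:sat} give $\Psi'\le0$, which is \eqref{eq:goal}. From now on, let $\lambda_\dd>0$.

\emph{Step 2: two cut estimates.} Let $g$ be a feasible sum of route flows of value $\gamma$, extended by $g_{e_0}=\gamma\le\Phi$. Since $\omega_\dd=1$, we have $\sum_eg_e(\omega_j-\omega_i)=\gamma$. Outside $Q$ we have $\omega_e\le\omega_i$. By \eqref{eq:lip}, $\gamma\le\rho\gamma+\sum_Q\mu_e$.

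Likewise, $\sum_ey_e(\omega_j-\omega_i)=\varphi$, and $\omega_i\le\omega_e\le\omega_j$ on the support of $y$. With \eqref{eq:sat}, we obtain
\begin{equation}\label{eq:cuts}
\sum_{e\in Q}\mu_e\ge(1-\rho)\gamma,\qquad\sum_{e\in Q}\mu_e\lambda_j\le\varphi .
\end{equation}

\emph{Step 3: summation by parts.} On nodes with $\lambda_i>0$, put $\xi_i=\ln(\lambda_i/\lambda_\dd)$. If $e\in Q$ and $y_e>0$, then
\[
z_e\omega_i(\lambda_j-\lambda_i)=\omega_iy_e\Bigl(1-\frac{\lambda_i}{\lambda_j}\Bigr)\le\omega_iy_e(\xi_j-\xi_i).
\]
If $e\in Q$ and $y_e=0$, the left side is nonpositive by \eqref{eq:sat}. If $e\notin Q$ and $y_e>0$, then $u_e=0$, so $\xi_i=\xi_j$ and $\omega_e=\omega_i$. The first sum in \eqref{eq:der} is therefore at most
\[
\sum_{y_e>0}\omega_iy_e(\xi_j-\xi_i)=-\sum_{y_e>0}(\omega_j-\omega_i)\,y_e\,\xi_j .
\]
The equality holds because $\sum_{y_e>0} y_e(\omega_j\xi_j-\omega_i\xi_i)=\varphi\,\xi_\dd=0$, by conservation. Now split $\omega_j-\omega_i$ at $\omega_e$ and use \eqref{eq:sat}. With the convention $0\ln0=0$, we get $\Psi'\le S_1+S_2$, where
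\begin{align*}
S_1&=\sum_{e\in Q}\mu_e\Bigl(\lambda_j-\lambda_\dd-\lambda_j\ln\frac{\lambda_j}{\lambda_\dd}\Bigr),\\
S_2&=\sum_{y_e>0}(\omega_j-\omega_e)\,y_e\ln\frac{\lambda_\dd}{\lambda_j}.
\end{align*}
Every term of $S_1$ is nonpositive, whatever happens at the blocked nodes. The sum $S_2$ is due to detours alone.

\emph{Step 4: conclusion.} For $s\ge0$ we have $s-s\ln s\le\eta s+\exp(-\eta)$. Taking $s=\lambda_j/\lambda_\dd$ and using \eqref{eq:cuts},
\[
S_1\le\eta\varphi-(1-\exp(-\eta))(1-\rho)\gamma\lambda_\dd .
\]
The virtual road contributes nothing to $S_2$. For the other roads, use $y_e\le z_e\lambda_j$ and $\ln s\le L+s\exp(-L-1)$ to get
\[
y_e\ln\frac{\lambda_\dd}{\lambda_j}\le Ly_e+\exp(-1)\frac{z_e}{Z}\gamma\lambda_\dd .
\]
By Lemma~\ref{lem:thin}(b), $\sum_er_ey_e\le\overline D\varphi$, and $r_e\le\overline D$ on the support of $y$. Thus \eqref{eq:lip} gives
\[
S_2\le\rho L\varphi+\rho\exp(-1)\gamma\lambda_\dd .
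\]
Finally, since $\eta<1$ and $\eta^2=2\rho(1+L)$,
\begin{align*}
&(1-\exp(-\eta))(1-\rho)-\rho\exp(-1)\\
&\qquad\ge\eta-\eta^2/2-\rho\\
&\qquad=\eta-\eta^2+\rho L\ \ge\ (1-\eta)(\eta+\rho L).
\end{align*}
Adding the bounds on $S_1$ and $S_2$ proves \eqref{eq:goal}.
\end{proof}

If drivers who are not admitted wait at the origin, we obtain stability under time-varying arrivals.

\begin{corol}
In the setting of Theorem~\ref{thm:dyn}, let arrivals join a queue at $o$ that offers a constant rate $\Phi\ge C$ whenever it is nonempty. Suppose that at most $(1-\eta)C(t_1-t_0)+\beta$ vehicles arrive in each interval $[t_0,t_1]$. Then, in every dynamic equilibrium, this queue never exceeds $\beta+K_0$.
\end{corol}
\begin{proof}
Apply Theorem~\ref{thm:dyn} from the last time at which the queue was empty.
\end{proof}

\subsection{Equilibria with tolls}
Let $\pi_i(t)$ be the least sum of tolls and experienced travel time from node $i$, left at time $t$, to $\dd$. Following \cite{rsv}, a dynamic assignment is a \emph{tolled equilibrium} if, for almost every $t$ and every $e=(i,j)$,
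\begin{equation}\label{eq:teq}
A_e'(t)>0\ \Rightarrow\ \pi_i(t)=c_e+q_e(t)+\pi_j(\Lambda_e(t)).
\end{equation}
Put $H=\sum_ez_e\tau_e$.

\begin{thm}[Dynamic throughput with tolls]\label{thm:dyntoll}
Under equalizing tolls, for every demand $\Phi(\cdot)$ and every tolled equilibrium, the volume reaching $\dd$ during any interval $[t_0,t_1]$ is at least
\[
\int_{t_0}^{t_1}\min\{\Phi(t),C\}\,dt-H .
\]
If moreover $\Phi(t)\le\Phi_0<C$ for $t\ge t_0$, then $\pi_o(t)=T_o$ for all $t\ge t_0$ outside a set of measure at most $(X+H)/(C-\Phi_0)$.
\end{thm}
\begin{proof}
Let $g$ be a maximum flow with $r_e=0$ on its support. Put $I_i(t)=1$ if $\pi_i(t)=T_i$, and $I_i(t)=0$ otherwise. By \eqref{eq:teq}, a blocked node has $I_i=0$. We claim that, for $e=(i,j)$ and almost every $t$,
\begin{equation}\label{eq:loc}
I_j(t+\tau_e)\bigl(B_e'(t+\tau_e)-g_e\bigr)\ge I_i(t)\bigl(A_e'(t)-g_e\bigr).
\end{equation}

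Suppose first that $I_i(t)=1$. If $A_e'(t)=0$, the claim is clear. If $A_e'(t)>0$, then \eqref{eq:teq} gives $q_e(t)=0$ and $I_j(t+\tau_e)=1$. Almost everywhere on $\{q_e=0\}$ we have $B_e'(t+\tau_e)=A_e'(t)$, so \eqref{eq:loc} is an equality.

Suppose next that $I_i(t)=0$. Only the case $I_j(t+\tau_e)=1$ and $g_e>0$ needs checking. Then $r_e=0$, so $q_e(t)>0$, since otherwise $I_i(t)=1$. Thus $e$ has a queue at time $t+\tau_e$, while $j$ is not blocked. It follows that $B_e'(t+\tau_e)=z_e\ge g_e$.

Integrate \eqref{eq:loc} over $[t_0,t_1]$. The function $I_j(B_e'-g_e)$ takes values in $[-g_e,z_e-g_e]$, so removing the shift $\tau_e$ costs at most $z_e\tau_e$. When we sum over the roads, conservation cancels all nodes except $o$ and $\dd$. Hence the volume $V$ reaching $\dd$ satisfies
\[
V\ge\int_{t_0}^{t_1}\bigl(I_o\,\varphi+(1-I_o)\,C\bigr)dt-H .
\]
Where $I_o=1$ we have $\varphi=\Phi(t)$, which proves the first claim. For the second, use $V\le X+\int_{t_0}^{t_1}\varphi$ to obtain $\int_{t_0}^{t_1}(1-I_o)(C-\varphi)\le X+H$, and let $t_1\to\infty$.
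\end{proof}

Drivers who depart when $\pi_o(t)=T_o$ meet no queue at all. So, whatever jam is present at time $t_0$, a demand that stays at or below $\Phi_0<C$ travels in free flow except for a bounded volume.

\section{Concluding remarks}\label{sec:end}
With one OD pair and positive storable delays, the worst-case stationary loss of min-cut capacity is exactly the fraction $\min\{1,D/\sigma\}$. The size of the network and the junction priorities do not enter this bound. Longer storage and smaller detour costs are interchangeable remedies, and fixed tolls can bring the detour cost to zero.

The dynamic bound is weaker in two respects. It involves the largest detour of any route, and it has a square root and a logarithm. We do not know whether $1-D/\sigma$ is also the true dynamic guarantee. We have not proved that tolled dynamic equilibria with spillback exist for every demand, and our dynamic arguments do not cover drivers who react only to current travel times. Finally, Example~\ref{ex:two} shows that guarantees for several OD pairs will need further assumptions, for instance on the merge priorities.

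\begin{thebibliography}{99}
\bibitem{toso} T.~Toso, P.~Frasca, and A.~Y. Kibangou, ``Selfish routing on transportation networks with supply and demand constraints,'' arXiv:2412.20449, 2024.
\bibitem{dag98} C.~F. Daganzo, ``Queue spillovers in transportation networks with a route choice,'' \emph{Transportation Science}, vol.~32, no.~1, pp. 3--11, 1998.
\bibitem{ndp} Y.~Nesterov and A.~de~Palma, ``Stationary dynamic solutions in congested transportation networks: Summary and perspectives,'' \emph{Networks and Spatial Economics}, vol.~3, 2003.
\bibitem{shv} M.~Smith, W.~Huang, and F.~Viti, ``Equilibrium in capacitated network models with queueing delays, queue-storage, blocking back and control,'' \emph{Procedia -- Social and Behavioral Sciences}, vol.~80, pp. 860--879, 2013.
\bibitem{br} M.~C.~J. Bliemer and M.~P.~H. Raadsen, ``Static traffic assignment with residual queues and spillback,'' \emph{Transportation Research Part B}, vol.~132, 2020.
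\bibitem{cks} R.~Colini-Baldeschi, M.~Klimm, and M.~Scarsini, ``Demand-independent optimal tolls,'' in \emph{Proc. ICALP}, 2018, arXiv:1708.02737.
\bibitem{como} G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Trans. Control of Network Systems}, vol.~2, no.~1, pp. 57--67, 2015.
\bibitem{ks} R.~Koch and M.~Skutella, ``Nash equilibria and the price of anarchy for flows over time,'' \emph{Theory of Computing Systems}, vol.~49, no.~1, pp. 71--97, 2011.
\bibitem{cco} R.~Cominetti, J.~Correa, and N.~Olver, ``Long-term behavior of dynamic equilibria in fluid queuing networks,'' \emph{Operations Research}, vol.~70, no.~1, 2022.
\bibitem{rsv} S.~Rosner, M.~Schr\"oder, and L.~Vargas~Koch, ``Nash flows over time with tolls,'' arXiv:2510.13518, 2025.
\bibitem{grv} L.~Graf, L.~Ritter, and L.~Vargas~Koch, ``Long-term behavior of Nash flows over time with tolls,'' arXiv:2611.36526, 2026.
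\bibitem{svk} L.~Sering and L.~Vargas~Koch, ``Nash flows over time with spillback,'' in \emph{Proc. SODA}, 2019. Numbering follows arXiv:1807.05862.
\bibitem{is} J.~Israel and L.~Sering, ``The impact of spillback on the price of anarchy for flows over time,'' in \emph{Proc. SAGT}, 2020, arXiv:2007.04218.
\bibitem{bfa} U.~Bhaskar, L.~Fleischer, and E.~Anshelevich, ``A Stackelberg strategy for routing flow over time,'' \emph{Games and Economic Behavior}, vol.~92, 2015.
\bibitem{dag95} C.~F. Daganzo, ``The cell transmission model, part II: Network traffic,'' \emph{Transportation Research Part B}, vol.~29, no.~2, pp. 79--93, 1995.
\bibitem{coogan} S.~Coogan and M.~Arcak, ``A compartmental model for traffic networks and its dynamical behavior,'' \emph{IEEE Trans. Automatic Control}, vol.~60, no.~10, pp. 2698--2703, 2015.
\bibitem{ff} L.~R. Ford and D.~R. Fulkerson, ``Constructing maximal dynamic flows from static flows,'' \emph{Operations Research}, vol.~6, no.~3, pp. 419--433, 1958.
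\end{thebibliography}
\end{document}
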